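# On the Limits of Reducing Performative Multicalibration to Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, multicalibration to error $\varepsilon$ reduces to $O(\varepsilon^{-2})$ calls to an agnostic learner for the class of tests. We ask what remains of this reduction when forecasts influence outcomes. We study black-box reductions for bounded scalar outcomes and tests that are $L$-Lipschitz in the forecast.

Call a reduction *factual* if it trains the learner on fresh individuals, each paired with the forecast they actually received and an arbitrary bounded label. For small $\varepsilon$ and $L\ge\varepsilon^{-5}$, every factual reduction needs $(\log L/\log(1/\varepsilon))^{\Omega(\log(1/\varepsilon))}$ calls, even when the learner is proper and optimal to within $L^{-1/2}$. The restriction is essential. By pairing outcomes with forecasts that did not cause them, we obtain a reduction with only $O(\varepsilon^{-5}\log L+\varepsilon^{-6})$ calls. For tests that are merely continuous, the number of calls can be linear in the size of the class, even with exact empirical risk minimization on arbitrary data.

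## 1 Introduction

A student's risk score can change whether the student graduates. Perdomo (2025) showed that this feedback need not make valid prediction impossible, or even expensive. Any online multicalibration algorithm yields a predictor that is multicalibrated on the outcomes it brings about. He concludes that, for many classes of tests, performative prediction costs about as much as supervised learning, and he lists weak agnostically learnable classes among the tractable cases.

The learner in that route must be an *online* learner. Supervised multicalibration asks for less. It needs only an offline routine that finds a test correlated with labeled data (Hébert-Johnson et al., 2018), which is why it can be built on ordinary regression. This raises the following question:

> *Is an offline learner for a class of tests enough to pass those tests efficiently, when the forecasts influence the outcomes?*

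The answer depends on what the learner is told. If its training data truthfully reports the forecast each individual received, superpolynomially many calls can be necessary. If the data may report a different forecast, polynomially many suffice.

### 1.1 Overview of Technical Results

We use the outcome performative model. Deploying a randomized predictor $f$ produces *records* $(x,p,y)\sim\mathcal D(f)$, where $x\sim\mathcal D_x$, $p\sim f(x)$ and $y\sim\mathcal D_y(x,p)$. Forecasts and outcomes lie in $[0,1]$. The dependence of the outcome on the forecast is unknown and unrestricted.

**Definition 1.1** (Perdomo, 2025). Let $\mathcal C$ be a class of tests $c:\mathcal X\times[0,1]\to[-1,1]$. A predictor $f$ is *$\varepsilon$-performatively multicalibrated* if
$$\big|\mathbb E_{(x,p,y)\sim\mathcal D(f)}[c(x,p)(y-p)]\big|\le\varepsilon\qquad\text{for all }c\in\mathcal C.$$

We take the tests to be $L$-Lipschitz in $p$. Then $\log L$ is roughly the number of bits of the forecast that a test reads. A deep network, or a test that compares the forecast with a personal cutoff, can have $L$ exponential in its description length. An efficient reduction should therefore be polynomial in $\log L$ and $1/\varepsilon$. The supervised reduction does not depend on $L$ at all.

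The usual way to call a learner is to collect records, attach a label such as $y-p$ to each pair $(x,p)$, and ask for a test correlated with the labels. We call this a *factual* query, whatever the label is. Factual queries include audits of the current predictor, randomized experiments, reweighting, and boosting a model of the outcome. Our main result shows that no combination of them is efficient in general.

**Theorem** (Informal; see Theorem 5.1). *Let $\varepsilon\le2^{-13}$ and $L\ge\varepsilon^{-5}$. In the worst case, a black-box reduction that makes only factual queries needs*
$$\left(\frac{\log L}{\log(1/\varepsilon)}\right)^{\Omega(\log(1/\varepsilon))}$$
*calls. This holds for binary outcomes, for any sample budget fixed in advance, and for a learner that always returns a test in $\mathcal C$ whose correlation is within $L^{-1/2}$ of the best.*

For instance, when $\log L=1/\varepsilon$ the bound is $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. The hard class then has $\log|\mathcal C|=O(\log^2(1/\varepsilon))$, so its size poses no statistical obstacle.

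One might expect that misreporting the forecast could only corrupt the data. In fact, it removes the barrier.

**Theorem** (Informal; see Theorem 3.2 and Corollary 3.3). *Suppose the reduction may replace the forecast in a record before passing it to the learner. Then, for $L$-Lipschitz tests and every outcome performative distribution map, $O(\varepsilon^{-5}\log L+\varepsilon^{-6})$ calls to an agnostic learner of accuracy $\Theta(\varepsilon^2)$ suffice.*

Each individual still receives one forecast and produces one outcome. Only the learner's training data is altered.

Finally, some dependence on $L$ is unavoidable. Even with exact empirical risk minimization on arbitrary datasets, a reduction that handles $n$ data points needs $\Omega(\log L/\log n)$ calls to reach error $1/8$ (Theorem 3.4). Corollary 3.5(a) of Perdomo (2025) assumes only that the tests are continuous, and its algorithm enumerates $\mathcal C$. Under that assumption, our bound shows that $|\mathcal C|/2$ oracle calls can be necessary.

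### 1.2 Related Work

**Performative Prediction.** The framework is due to Perdomo et al. (2020). Besides Perdomo (2025), the closest work is Kim and Perdomo (2023), who use offline learners to fit an outcome model from randomly assigned decisions. Their cost is polynomial in the number of decisions, which here would be about $L/\varepsilon$. Our algorithm improves this dependence on $L$ exponentially.

Recent work on performative stability gives reductions to online learning (Farina and Perdomo, 2026a), deployment bounds (Farina and Perdomo, 2026c), and PPAD-hardness for deterministic models (Anagnostides et al., 2026). Our lower bounds allow randomized predictors and do not charge for deployments.

**Multicalibration & Learning Oracles.** The supervised reduction comes from Hébert-Johnson et al. (2018) and Dwork et al. (2021), whose squared-error potential we reuse. See Casacuberta et al. (2026) and Okoroafor (2026) for recent oracle-based results without performativity. Garg et al. (2024) and Farina and Perdomo (2026b) reduce online multicalibration to online learning.

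Hazan and Koren (2016) show that optimization oracles do not make online learning efficient. Theorem 3.4 is in their spirit, although our features are i.i.d. and our environment is fixed. We know of no earlier separation between factual and unrestricted queries.

**Search & Calibration Games.** Our algorithm moves like the backtracking binary search of Feige et al. (1994). The moving sign change in our hard instance is reminiscent of the sign-preservation game of Qiao and Valiant (2021). Peng (2025) uses a multiscale construction to prove a quasi-polynomial lower bound for high-dimensional calibration. Our main new ingredients are a telescoping identity for mismatched records and a martingale whose reciprocal is also a martingale, which hides tests from a nearly optimal learner.

## 2 Preliminaries

Logarithms are base two, $L\ge1$, and all functions are measurable. Without loss of generality, $\mathcal C$ is closed under negation.

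**The Residual.** Define $r(x,p)=\mathbb E[y\mid x,p]-p$, so that $r(x,p)\in[-p,1-p]$. The quantity in Definition 1.1 is $|\mathbb E[c(x,p)r(x,p)]|$. We omit $x$ when it is fixed.

**Queries.** A query $Q$ consists of a predictor $f$ and a randomized rule that turns a record $(x,p,y)$ into an example $(x,p',z)$, with the same features, $p'\in[0,1]$ and $z\in[-1,1]$. The correlation of a function $h$ is
$$\operatorname{corr}_Q(h)=\mathbb E[h(x,p')z],\qquad (x,p,y)\sim\mathcal D(f).$$
The query is *factual* if $p'=p$ always. It is *nearly factual* if $|p'-p|\le1/L$ always.

**Learners.** Our algorithm needs only the first learner below. Our lower bounds hold against the other two.

- An *$(\alpha,\sigma)$-weak learner*, with $0<\sigma\le\alpha$, answers $Q$ with either $\bot$ or a function $h:\mathcal X\times[0,1]\to[-1,1]$ satisfying $\operatorname{corr}_Q(h)\ge\sigma$. It may answer $\bot$ only if $\operatorname{corr}_Q(c)\le\alpha$ for all $c\in\mathcal C$. The function $h$ need not be continuous or lie in $\mathcal C$.
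- A *$\tau$-optimal learner* returns a test $c\in\mathcal C$ with $\operatorname{corr}_Q(c)\ge\sup_{c'\in\mathcal C}\operatorname{corr}_Q(c')-\tau$.
- An *ERM oracle* takes any finite list of triples $(x_i,p_i,z_i)$ and returns a test in $\mathcal C$ that maximizes $\sum_i c(x_i,p_i)z_i$.

**Reductions.** A black-box reduction may adaptively deploy predictors, draw records, call its learner, and perform unlimited randomized computation. It then outputs a predictor. It has access to $\mathcal C$ only through the learner's answers. In our lower bounds it knows $\mathcal D_x$ and receives the complete table of every returned test.

## 3 Algorithmic Results

We begin with the efficient reduction, which identifies the information that factual queries lack.

**Technical Overview.** For each individual, we search for a sign change in an estimate of the residual. The estimate can be wrong for most individuals, so the search may backtrack indefinitely. We make the backtracking itself useful. For an interval $J=[p,q]$, consider the cross term
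$$X_J(c,r)=c(p)r(q)+c(q)r(p).$$
Mismatched examples let the learner measure this term. When the search enters $J$, we place positive weights on $p$ and $q$ whose calibration error is about $-X_J$, on average over individuals. When it leaves $J$, we place positive weights whose error is about $+X_J$. The errors cancel.

**Definition 3.1** (Backtracking Reduction). Set
$$\gamma=\varepsilon/5,\qquad B=3/\gamma,\qquad b=\lceil\log(L/\gamma)\rceil,\qquad R=\lceil(B+b)/\gamma\rceil.$$
For each $x$, maintain three objects:

- a dyadic interval $I$, initially $[0,1]$;
- a nonnegative measure $\mu$ on forecasts, initially zero, with total mass $|\mu|$;
- an estimate $g(p)\in[-p,1-p]$ at every multiple $p$ of $2^{-b}$ in $[0,1]$, initially zero.

Let $\tilde g(p)=g(p)+\gamma$ if $g(p)\ge0$ and $p<1$, and let $\tilde g(p)=g(p)-\gamma$ otherwise. Thus $\gamma\le|\tilde g|\le2$ and $\tilde g(0)>0>\tilde g(1)$.

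*Moves.* An individual is active while $|\mu|<2R$. Each active individual proposes one move.

- **Up**, if $\tilde g$ has the same sign at both endpoints of $I$. Set $J=I$ and $s=-1$. The destination is the parent of $I$.
- **Down**, if the signs differ and $I$ is longer than $2^{-b}$. Let $J$ be the half of $I$ whose endpoint signs differ, and set $s=1$. The destination is $J$.
- **Stay**, otherwise. Set $J=I$ and $s=1$. The destination is $I$.

Write $J=[p,q]$ and $\lambda=\tilde g(q)/\tilde g(p)$. Define a measure and a bilinear form by
$$\nu=|\lambda|\delta_p+|\lambda|^{-1}\delta_q,$$
$$\Delta(c,e)=s\Big[c(p)\big(e(q)-\lambda e(p)\big)+c(q)\big(e(p)-\lambda^{-1}e(q)\big)\Big].$$
For inactive individuals, set $\Delta=0$. Expand $\Delta(c,e)=\sum_{i=1}^4a_i\,c(p_i')e(p_i)$. For active individuals, $|\nu|\ge2$ and $\sum_i|a_i|=2+|\nu|\le B$.

*Query.* Given $x$, pick $i$ with probability $|a_i|/B$, publish $p_i$, and observe $y$. Give the learner the example
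$$\big(x,\ p_i',\ \operatorname{sign}(a_i)(y-p_i-g(p_i))\big).$$
With the remaining probability, use any forecast and the label zero. All labels lie in $[-1,1]$.

*Rounds.* Perform $R$ rounds, each as follows.

1. Submit the query. If the learner returns $h$, let $d(u)=B^{-1}\sum_{i:p_i=u}a_i\,h(x,p_i')$ at each grid point $u$. Replace $g(u)$ by $g(u)+\sigma d(u)$, clipped to $[-u,1-u]$. Recompute the proposals and repeat this step.
2. Once the learner returns $\bot$, every active individual executes its proposed move and adds $\nu$ to $\mu$. For a Stay move, it also adds $\delta_p+\delta_q$.

Output $f(x)=\mu/|\mu|$.

Nothing is stored per individual. The state at any $x$ is computed by replaying the learner's answers, with two evaluations of each returned function.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$, let the tests in $\mathcal C$ be $L$-Lipschitz in the forecast, and let $\mathcal D(\cdot)$ be any outcome performative map. Given an $(\varepsilon^2/75,\sigma)$-weak learner, the backtracking reduction outputs an $\varepsilon$-performatively multicalibrated predictor after*
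$$O\left(\frac{\log L+1/\varepsilon}{\varepsilon\sigma^2}\right)$$
*calls.*

*Proof.* By construction, each query satisfies
$$\operatorname{corr}_Q(h)=B^{-1}\,\mathbb E_x\Delta(h,r-g).\tag{1}$$

We first count calls. Consider the potential
$$\Phi=\mathbb E_x\sum_u\big[(r(u)-g(u))^2-r(u)^2\big],$$
where $u$ ranges over the grid. In an update, $\sum_u|d(u)|\le1$, and (1) gives $\mathbb E_x\langle d,r-g\rangle\ge\sigma$. Clipping cannot increase the distance to $r$. Hence each update lowers $\Phi$ by at least $2\sigma^2-\sigma^2=\sigma^2$.

Within a round, $g$ changes only at the endpoints and midpoint of $I$. It is therefore nonzero at no more than $3R$ points for each $x$, and $\Phi\ge-3R$. Since $\Phi$ starts at zero, there are at most $R+3R/\sigma^2$ calls. This is the stated bound.

For correctness, fix $c\in\mathcal C$, an individual $x$, and an executed move. In all three cases $-s\lambda=|\lambda|$, so
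$$\int cr\,d\nu=\Delta(c,r)-sX_J(c,r).\tag{2}$$
The choice of $\lambda$ makes $\Delta(c,\tilde g)=0$. Consequently,
$$|\Delta(c,r)-\Delta(c,r-g)|=|\Delta(c,g-\tilde g)|\le\gamma(2+|\nu|)\le2\gamma|\nu|.\tag{3}$$

Now sum (2) over the moves of $x$. The cross term $X_J$ does not depend on the estimate. A Down move into $J$ contributes $-X_J$, and the next Up move out of $J$ contributes $+X_J$. At most $b$ Down moves remain unmatched, and each has $|X_J|\le2$. In a Stay move, the additional mass nearly cancels the cross term:
$$|c(p)r(p)+c(q)r(q)-X_J|=|c(p)-c(q)|\,|r(p)-r(q)|\le2L2^{-b}\le\gamma|\nu|.$$
Let $\Delta_t$ and $g_t$ be the form and estimate used in the last query of round $t$. Combining these observations with (3),
$$\Big|\int cr\,d\mu-\sum_{t=1}^R\Delta_t(c,r-g_t)\Big|\le3\gamma|\mu|+2b.\tag{4}$$
That query was answered by $\bot$, so (1) gives $|\mathbb E_x\Delta_t(c,r-g_t)|\le B\varepsilon^2/75=\gamma$.

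Every move adds mass between $2$ and $B$. At the end, therefore, $2R\le|\mu|\le2R+B$ for every $x$. Dividing $\int cr\,d\mu$ by $2R$ instead of $|\mu|$ changes the result by at most $B/(2R)$. Averaging (4) over $x$ now yields
$$\big|\mathbb E_{\mathcal D(f)}[c(x,p)(y-p)]\big|\le\frac{R\gamma+3\gamma(2R+B)+2b+B}{2R}\le\frac72\gamma+\frac{B+b}{R}<\varepsilon.\qquad\blacksquare$$

**Corollary 3.3.** *Suppose in addition that $\mathcal C$ is finite and has an ERM oracle. With probability $1-\delta$, one can find an $\varepsilon$-performatively multicalibrated predictor using $H=O(\varepsilon^{-5}\log L+\varepsilon^{-6})$ calls, each on $O(\varepsilon^{-4}\log(2H|\mathcal C|/\delta))$ fresh examples.*

*Proof.* Let $\alpha=\varepsilon^2/75$. By Hoeffding's inequality and a union bound, all empirical correlations in all $H$ calls are accurate to within $\alpha/4$ with probability $1-\delta$. Return the empirical maximizer if its empirical correlation is at least $3\alpha/4$, and return $\bot$ otherwise. This is an $(\alpha,\alpha/2)$-weak learner, so Theorem 3.2 applies. $\blacksquare$

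**The Dependence on $L$.** Fix $\varepsilon\le1/8$. Among reductions that handle $\operatorname{poly}(\log L)$ data points, the number of calls in Corollary 3.3 is optimal up to a factor of $O(\log\log L)$.

**Theorem 3.4.** *Let $n,T\ge1$ be integers and let $L\ge6(500n)^T$. Consider a black-box reduction that makes fewer than $T$ ERM calls and uses at most $n$ records and submitted triples in total. There is an instance with binary outcomes and at most $2T$ tests, each $L$-Lipschitz, together with an ERM oracle, on which the output fails to be $1/8$-performatively multicalibrated with probability at least $9/10$.*

*Proof Sketch.* Each individual has a hidden cutoff, and the $t$-th test reveals its first $t$ digits in base $500n$. A dataset distinguishes this test from later ones only if it guesses one of the $t$-th digits. Each call therefore reveals at most one more digit. The full proof is in Appendix A.

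## 4 Structural Results

We now construct the response of a single individual in the main hard instance. We need a long sequence of tests, each of which refutes every forecast based on its predecessors. Yet no factual query should noticeably prefer a later test to the next one.

These requirements appear to conflict. A refuting test should share the sign of the residual, which seems to make it useful for predicting the residual. We resolve the conflict by making each test a smoothed *reciprocal* of the conditional mean residual. The signs then agree while the product stays constant.

**Definition 4.1** (Tours). Fix an integer $m\ge2$. A tour on an interval is a random sequence of positions in that interval, defined recursively.

- A tour of type $(0,m)$ is a single uniformly random position.
- For $k\ge1$, a tour of type $(k,1)$ is a tour of type $(k-1,m)$.
- For $k\ge1$ and $2\le i\le m$, a tour of type $(k,i)$ first runs a tour of type $(k-1,m)$ on the middle third. It then draws independent tours of type $(k,i-1)$ on the two outer thirds. Their starting positions are the *candidates* for the next step. A fair coin selects one of the two tours, which is followed to its end.

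A tour of type $(k,i)$ has $im^{k-1}$ positions.

**Lemma 4.2.** *Let $k\ge1$ and $m\ge2$ be integers, and set*
$$T=m^k-1,\qquad K=6^k,\qquad\beta=24T3^{km}/L.$$
*There are a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, random $L$-Lipschitz functions $c_0,\dots,c_T:[0,1]\to[-1,1]$ adapted to it, and a random function $r$ with $p+r(p)\in[0,1]$, with the following properties. Whenever $1\le j\le t\le T$ and $|p-p'|\le1/L$:*

*a)* $\ \mathbb E[c_t(p')-c_j(p')\mid\mathcal F_{j-1}]=0$.

*b)* $\ \big|\mathbb E[(c_t(p')-c_j(p'))\,r(p)\mid\mathcal F_{j-1}]\big|\le\beta$.

*c)* $\ \mathbb E[c_j(p)r(p)\mid\mathcal F_{j-1}]\ge K^{-4}/3-\beta$.

*Proof.* Take a tour $\theta_0,\dots,\theta_T$ of type $(k,m)$ on $[1/3,2/3)$. At step $t$, a coin selects $\theta_t$ from two candidates $\theta_t^-<\theta_{t-1}<\theta_t^+$. Independently, draw $U_t$ uniformly from
$$\{3-2\sqrt2,\ 3+2\sqrt2\}.$$
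These two numbers are reciprocals, so $\mathbb EU_t=\mathbb E[1/U_t]=3$.

Let $\mathcal F_t$ be generated by $\theta_0$ and by the candidates, coins and variables $U$ of steps $1,\dots,t$. The recursion passes to thirds at most $km$ times. Hence, given $\mathcal F_{t-1}$, each candidate at step $t$ is uniform on an interval of length at least $3^{-km-1}$.

*Two martingales.* Define a multiplier $G_t:\mathbb R\to\mathbb R$ using the intervals $[\theta_t^-,\theta_{t-1})$ and $[\theta_{t-1},\theta_t^+)$. It equals $-1$ on the interval leading to the selected candidate, $U_t$ on the other interval, and $1$ elsewhere. Let $M_0(p)=1$ for $p<\theta_0$ and $M_0(p)=-1$ otherwise, and put
$$M_t=M_{t-1}G_t.$$
By induction, $M_t(p)$ is positive for $p<\theta_t$ and negative for $p\ge\theta_t$.

Condition on $\mathcal F_{t-1}$ and the two candidates. For $p\in[\theta_t^-,\theta_t^+)$, both $G_t(p)$ and $1/G_t(p)$ have mean $(-1+3)/2=1$. Elsewhere both equal $1$. Thus, for every $p$, both $M_t(p)$ and $1/M_t(p)$ are martingales.

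*Boundedness.* We claim that during a tour of type $(k,i)$, each point is multiplied by at most $k$ of the variables $U$. This holds for $k=0$, and the case $i=1$ follows from the claim for $k-1$. For $i\ge2$, note that a tour affects only points of its own interval, and consider the three thirds.

- A point in the middle third receives at most $k-1$ such factors from the inner tour, at most one from the step leaving that third, and none afterwards.
- A point in the rejected third receives at most one.
- A point in the selected third receives none before its own tour begins, and at most $k$ afterwards, by induction on $i$.

Since $3+2\sqrt2<6$, it follows that $K^{-1}\le|M_t(p)|\le K$.

*Residual and tests.* Define
$$r(p)=\frac{M_T(p)}{3K},\qquad c_t(p)=\frac{L}{2K}\int_{p-1/L}^{p+1/L}\frac{dq}{M_t(q)}.$$
We have $|r|\le1/3$, with $r>0$ below $1/3$ and $r<0$ above $2/3$. Therefore $p+r(p)\in[0,1]$. Each $c_t$ averages a function bounded by $1$ over a window of length $2/L$, so it is bounded by $1$ and $L$-Lipschitz. Part (a) holds because $1/M_t(q)$ is a martingale.

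Because $M_t(p)$ is a martingale, $\mathbb E[c_t(p')r(p)\mid\mathcal F_{j-1}]=\mathbb E[Y_t\mid\mathcal F_{j-1}]$, where
$$Y_t=\frac{c_t(p')M_t(p)}{3K}=\frac1{3K^2}\cdot\frac L2\int_{p'-1/L}^{p'+1/L}\frac{M_t(p)}{M_t(q)}\,dq,\qquad|Y_t|\le\frac13.$$
Let $W=[p-2/L,\,p+2/L]$, and let $E$ be the event that no candidate of steps $j,\dots,T$ lies in $W$. By a union bound,
$$\Pr[E^c\mid\mathcal F_{j-1}]\le2T\cdot\frac4L\cdot3^{km+1}=\beta.$$
For $u>j$, the jumps of $G_u$ occur at candidates of steps $u-1$ and $u$. On $E$, each such $G_u$ is therefore constant on $W$ and cancels from the ratio $M_t(p)/M_t(q)$. Hence $Y_t=Y_j$ on $E$, which proves (b).

On $E$ we also have $\theta_j\notin W$, so $M_j$ has constant sign on $W$. The ratios in $Y_j$ are then at least $K^{-2}$, and $Y_j\ge K^{-4}/3$. Taking $p'=p$ proves (c). $\blacksquare$

Part (b) depends on $p'$ being close to $p$. Distant forecasts can receive different multipliers, which do not cancel. The cross terms of Section 3 measure these ratios.

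## 5 Suboptimality of Factual Reductions

We obtain the main lower bound by giving each individual an independent copy of this construction.

**Theorem 5.1.** *Let $k,n\ge1$ be integers, let $\varepsilon\le2^{-13k}$, and suppose that*
$$m=\left\lfloor\frac{\log L}{20k}\right\rfloor\ge2.$$
*Consider a black-box reduction that draws at most $n$ records and makes at most $m^k-2$ queries, all nearly factual. There is an instance, together with an $L^{-1/2}$-optimal learner, on which its output fails to be $\varepsilon$-performatively multicalibrated with probability at least $9/10$.*

*The instance has binary outcomes, features uniform on a set of size $\operatorname{poly}(n,L)$, and at most $2m^k$ tests, each $L$-Lipschitz in the forecast.*

Taking $k=\lfloor\log(1/\varepsilon)/13\rfloor$ gives the bound stated in the introduction.

*Proof.* Let $T,K,\beta$ be as in Lemma 4.2, and set $\tau=L^{-1/2}\le2^{-10km}$. Since $T\le2^{km-1}$, we have $\beta\le12\cdot6^{km}\tau^2$. Using $K^4=1296^k$ and $m\ge2$, we obtain
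$$\beta\le\tau/6,\qquad K^{-4}/3-\tau>K^{-4}/6>\varepsilon.\tag{5}$$

*The instance.* Let $x$ be uniform on $\{1,\dots,N\}$, where $N\ge12n/\tau$ is chosen below. For each $x$, draw an independent copy of the process in Lemma 4.2. This defines $r(x,\cdot)$ and $c_t(x,\cdot)$. The outcome is Bernoulli with mean $p+r(x,p)$. The class consists of the tests
$$c_0,\,-c_0,\ c_1,\,-c_1,\ \dots,\ c_T,\,-c_T,$$
and the learner returns the first $\tau$-optimal test in this order. We will show that, with high probability, its $j$-th answer has index at most $j$ for every $j$.

*Conditioning.* Draw in advance the reduction's coins, the features of its $n$ records, and the uniform variables used to generate their forecasts and outcomes. Condition on all of these, and on the entire processes of the sampled individuals. The remaining individuals still have independent processes with their original law. Write $\mathcal G_j$ for the conditioned information together with $\mathcal F_j$ of every unsampled individual.

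Regard the final predictor as one more factual query, with label $y-p$. There are then at most $T$ queries. Call a list of answers, specified by signs and indices, *slow* if its $i$-th entry has index at most $i$ for each $i$.

Fix a slow list of length $j-1<T$. Let $Q$ be the next query, if any, that the reduction would make after receiving these answers. Then $Q$ is determined by $\mathcal G_{j-1}$.

*A single query.* Write $\operatorname{corr}_Q(c_t)=N^{-1}\sum_xZ_{x,t}$, where
$$Z_{x,t}=\mathbb E_{p\sim f(x)}\sum_{y\in\{0,1\}}\Pr[y\mid x,p]\;\mathbb E\big[z\,c_t(x,p')\mid x,p,y\big]\in[-1,1].$$
The two outcome probabilities are $p+r(x,p)$ and $1-p-r(x,p)$. Thus $Z_{x,t}$ is a weighted combination of terms $c_t(x,p')$ and $c_t(x,p')r(x,p)$ with $|p-p'|\le1/L$. The weights are determined by $Q$, and those on the second kind of term have total absolute value at most $2$. Parts (a) and (b) of Lemma 4.2 give, for every unsampled $x$ and every $t\ge j$,
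$$\big|\mathbb E[Z_{x,t}-Z_{x,j}\mid\mathcal G_{j-1}]\big|\le2\beta.\tag{6}$$

Given $\mathcal G_{j-1}$, the variables $Z_{x,t}$ are independent across unsampled individuals. The sampled individuals contribute at most $n/N\le\tau/12$ to the correlation in absolute value. By Hoeffding's inequality,
$$\Big|\operatorname{corr}_Q(c_t)-\frac1N\sum_{x\text{ unsampled}}\mathbb E[Z_{x,t}\mid\mathcal G_{j-1}]\Big|\le\frac\tau3,\tag{7}$$
except with probability $2\exp(-N\tau^2/32)$. There are at most $(2T+2)^{T+1}$ pairs of a slow list and an index $t$. Since $T\le L$, some $N=\operatorname{poly}(n,L)$ makes (7) hold for all of them with probability at least $9/10$. Assume this event occurs.

*The interaction.* Suppose the first $j-1$ actual answers form a slow list. By (5), (6) and (7), the next query satisfies
$$|\operatorname{corr}_Q(c_t)-\operatorname{corr}_Q(c_j)|\le2\beta+2\tau/3\le\tau\qquad\text{for all }t\ge j.$$
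The best test among $\pm c_0,\dots,\pm c_j$ is therefore $\tau$-optimal, so the $j$-th answer has index at most $j$. By induction, the actual list of answers is slow.

Finally, suppose the output $f$ is query number $j\le T$. By Lemma 4.2(c), (7) and (5),
$$\mathbb E_{\mathcal D(f)}[c_j(x,p)(y-p)]\ge\Big(1-\frac\tau{12}\Big)\Big(\frac{K^{-4}}3-\beta\Big)-\frac\tau3\ge\frac{K^{-4}}3-\tau>\varepsilon.$$
The reduction thus fails with probability at least $9/10$ over a random instance. By averaging, it does so on some fixed instance. $\blacksquare$

The proof uses only that each answer comes no later than the first $\tau$-optimal test. An ordinary sample-based learner has this property with high probability. It estimates all correlations to within $\tau/2$ and returns the first test whose estimate is within $2\tau$ of the largest. That learner is $3\tau$-optimal.

## 6 Discussion and Future Work

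Offline agnostic learnability does give efficient performative multicalibration for scalar outcomes, at a cost polynomial in $\log L$ and $1/\varepsilon$. In this sense the conclusion of Perdomo (2025) extends beyond online learners. For black-box reductions, the extension has two limits. The cost must grow with the resolution of the tests, and the supervised practice of relabeling factual data cannot achieve a polynomial bound.

Our lower bounds concern tests that react sharply to the forecast. They do not affect the $1$-Lipschitz tests that Perdomo uses to obtain stability for the squared loss, or algorithms that exploit an explicit description of $\mathcal C$. We have not optimized the powers of $1/\varepsilon$ in Corollary 3.3, and we do not claim that the exponent in Theorem 5.1 is tight.

It would be interesting to find a natural class of tests for which mismatched records help. Another question is whether the cancellation in Section 3 has an analogue when features also respond to the predictor.

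## A Deferred Proofs

### A.1 Proof of Theorem 3.4

Let $D=500n$, and let features be uniform on a set of size $100n^2$. Independently for each $x$, draw nested half-open intervals
$$[1/3,2/3)=I_0(x)\supset I_1(x)\supset\dots\supset I_T(x),$$
each chosen uniformly among the $D$ equal parts of its predecessor. Let $c_t(x,\cdot)$ equal $1$ to the left of $I_t(x)$, equal $-1$ to its right, and interpolate linearly across it. Its Lipschitz constant is $6D^t\le L$.

Outcomes are Bernoulli with mean $p+c_T(x,p)/6\in[0,1]$. The class is $c_1,-c_1,\dots,c_T,-c_T$, and the oracle returns the first maximizer in this order.

Let *phase $j$* run from just after call $j-1$ through call $j$, or through the final output. A *hit* is a pair $(x,p)$, recorded or submitted in phase $j$, with $p\in I_j(x)$. Outside $I_j(x)$, the functions $c_j(x,\cdot),\dots,c_T(x,\cdot)$ coincide.

Consider a modified experiment. In phase $j$, outcomes have mean $p+c_j(x,p)/6$, and the oracle returns the first maximizer among $\pm c_1,\dots,\pm c_j$. If we use the same randomness in both experiments, they agree unless a hit occurs. We analyze the modified one.

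With probability at least $0.99$, the sampled features are distinct. Condition on this event. At any time in phase $j$, condition also on the reduction's view and on all intervals of depth below $j$. The likelihood of the view then depends on $I_j(x)$ through at most one outcome.

If the forecast for that outcome lies outside $I_{j-1}(x)$, the outcome carries no information about $I_j(x)$. Otherwise its likelihood lies in $[1/6,5/6]$ for every value of $I_j(x)$. In both cases, each of the $D$ possible intervals has posterior probability at most $5/D$. The probability of any hit is therefore at most $5n/D=0.01$.

Suppose the output $f$ is produced in phase $j\le T$, and let
$$\pi=\Pr_{x\sim\mathcal D_x,\ p\sim f(x)}[p\in I_j(x)].$$
The same posterior bound gives $\mathbb E\pi\le5/D$. By Markov's inequality, $\Pr[\pi\ge1/8]\le40/D\le0.08$.

With probability at least $0.9$, then, the two experiments agree and $\pi<1/8$. The product $c_jr$ equals $1/6$ outside $I_j(x)$ and is at least $-1/6$ inside it. Hence
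$$\mathbb E_{\mathcal D(f)}[c_j(x,p)(y-p)]\ge\frac{1-2\pi}{6}>\frac18.$$
Averaging over the intervals gives a fixed instance on which the reduction fails with probability at least $9/10$. $\blacksquare$
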